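# Adaptive Nash Equilibrium Seeking on Switching Strongly Connected Digraphs: A Sharp Growth Condition for Restricted Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the node-based and edge-based adaptive Nash equilibrium seeking laws of Ye and Hu. Their convergence was proved for connected undirected graphs and strongly monotone, globally Lipschitz pseudo-gradients. We weaken all three hypotheses without changing either law. The network may switch arbitrarily among strongly connected digraphs, and strong monotonicity is needed only with respect to the equilibrium. The Lipschitz constant on the ball of radius $R$ may grow as $o(\sqrt R)$. Both laws then converge from every initial state with bounded gains. The growth condition is sharp in this class of games, since both laws can diverge under $O(\sqrt R)$ growth. For globally Lipschitz games we also allow short communication outages and determine how their admissible length scales with the constants of the game. The proofs rest on a cube-root bound on the estimation error in terms of the players' velocity.

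## I. INTRODUCTION

When players observe only their neighbors, a standard way to reach a Nash equilibrium is to run gradient play on estimates produced by a consensus protocol [1]. The consensus gain must exceed a threshold that no single player can compute. Building on adaptive consensus protocols [2], [3], Ye and Hu [4] let each gain integrate the square of a local disagreement. Their convergence theorems require that:

1. the graph be undirected and connected, and also fixed in the node-based case;
2. the pseudo-gradient be globally Lipschitz;
3. the pseudo-gradient be strongly monotone.

They remark that dropping the second condition leaves a semi-global result.

Related work has mostly used different algorithms. The adaptive schemes of De Persis and Grammatico [5] and of Bianchi and Grammatico [6] use two-hop information on undirected graphs, and the latter also handles shared constraints. Ye, Ding and Xu [7], whose work is closest to ours, treat high-order players on a fixed strongly connected digraph by adding a cubic term to the estimator. They point out that the analysis in [4] depends on symmetry and regard its laws as inapplicable to digraphs. All three papers assume a strongly monotone, globally Lipschitz pseudo-gradient. Chen et al. [8] give another adaptive design for random switching within a finite set of strongly connected digraphs, under conditions on the switching. Huang [9] allows jointly strongly connected graphs but uses a non-adaptive estimator. Outside games, Sun et al. [10] study stabilization and synchronization by distributed adaptive gains, including on directed networks.

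**To our knowledge, it has remained open whether the laws of [4] converge on switching digraphs, and how much superlinear growth they tolerate globally.** The contributions of this paper are as follows.

1. Both laws converge globally on arbitrarily switching strongly connected digraphs, for restricted strongly monotone games whose local Lipschitz constant is $o(\sqrt R)$. No weight balance or dwell time is required. Under the same growth condition, a more general dissipation condition gives convergence to the set of stationary points. It covers some nonmonotone games.
2. The condition $o(\sqrt R)$ cannot be relaxed to $O(\sqrt R)$ for restricted strongly monotone games. For strongly monotone games, $O(R)$ growth already permits finite escape time.
3. For $\ell$-Lipschitz games with restricted strong monotonicity constant $m$, the graph need only be strongly connected for a fixed fraction of each time window of length $T\le cm/\ell^2$. Here $c$ does not depend on the cost functions, and the order $m/\ell^2$ cannot be improved.

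Reading an adaptive gain as the energy of a signal is classical in high-gain adaptive control [11], and Lemma 1 below is a quantitative form of a known consensus contraction [12]. The new ingredient is Lemma 2, which holds however unevenly the gains grow.

Section II states the problem and Section III proves the main results. Section IV treats outages, Section V gives the counterexamples, and Section VI concludes.

## II. MOTIVATION AND PROBLEM STATEMENT

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $f_i(\mathbf x)$, where $\mathbf x=\operatorname{col}(x_i)\in\mathbb R^n$. The pseudo-gradient is $\mathcal P(\mathbf x)=\operatorname{col}(\nabla_if_i(\mathbf x))$. Player $i$ keeps an estimate $\mathbf y_i=\operatorname{col}(y_{i1},\dots,y_{iN})$ of $\mathbf x$ and moves by

$$\dot x_i=-\nabla_if_i(\mathbf y_i).\tag{1}$$

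Write $\mathbf e_i=\mathbf y_i-\mathbf x$ and $\mathbf e=\operatorname{col}(\mathbf e_i)$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a signal $z$ and an interval $J$, put $\|z\|_J=(\int_J\|z\|^2)^{1/2}$.

The Lyapunov functions of [4] compare each gain with a constant that is large enough for the whole state space, and their cross terms cancel by symmetry of the graph. Neither device is available here. We instead bound the energy of $\mathbf e$ directly.

**Definition 1.** A profile $\mathbf x^*$ is a Nash equilibrium if, for each $i$, $x_i^*$ minimizes $f_i(\cdot,\mathbf x_{-i}^*)$.

**Assumption 1.** Each $f_i$ is differentiable in $x_i$. There is a positive nondecreasing function $\ell$ such that

$$\|\mathcal P(\mathbf x)-\mathcal P(\mathbf z)\|\le \ell(R)\|\mathbf x-\mathbf z\|\quad\text{whenever }\|\mathbf x\|,\|\mathbf z\|\le R.\tag{2}$$

**Assumption 2.** $\liminf_{R\to\infty}\ell(R)/\sqrt R=0$.

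**Assumption 3.** There are a $C^1$ function $W\ge0$ and constants $m,\mu>0$ such that, at every $\mathbf x$,

$$\nabla W^T\mathcal P\ge m\|\nabla W\|^2,\qquad \|\mathcal P\|\le\ell(\|\mathbf x\|)\|\nabla W\|,\qquad \|\mathbf x\|\le\mu(1+\sqrt W).\tag{3}$$

Replacing $\ell$ by its maximum with a constant preserves these assumptions, so we take $\ell\ge m$.

**Remark 1.** After such a replacement, Assumption 3 holds in each of the following cases.

(a) *Restricted strongly monotone games* (cf. [13]). Here $\mathcal P(\mathbf x^*)=0$ and

$$(\mathbf x-\mathbf x^*)^T\mathcal P(\mathbf x)\ge m\|\mathbf x-\mathbf x^*\|^2\quad\text{for all }\mathbf x.\tag{4}$$

Take $W=\frac12\|\mathbf x-\mathbf x^*\|^2$. By (4), $\mathbf x^*$ is the only zero of $\mathcal P$, and $f_i(\cdot,\mathbf x^*_{-i})$ increases along every ray from $x_i^*$. Hence $\mathbf x^*$ is the unique Nash equilibrium. The games of [4] belong to this case, with $\ell$ constant.

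(b) *Games with exponentially stable gradient play.* Here $\mathcal P$ is $C^1$ and globally Lipschitz, and a point $\mathbf x^*$ is globally exponentially stable for $\dot{\mathbf x}=-\mathcal P(\mathbf x)$. With $d=\|\mathbf x-\mathbf x^*\|$, the converse Lyapunov theorem [14, Thm. 4.14] supplies $W$ and $c_1,\dots,c_4>0$ such that $c_1d^2\le W\le c_2d^2$, $\nabla W^T\mathcal P\ge c_3d^2$ and $\|\nabla W\|\le c_4d$. These inequalities imply (3).

(c) *Potential games.* Here $\mathcal P=\nabla\Phi$, where $\Phi$ may be nonconvex and $\Phi(\mathbf x)\ge c_1\|\mathbf x\|^2-c_2$ with $c_1>0$. Take $W=\Phi-\min\Phi$ and $m=1$.

In general, the stationary set $\mathcal X^*=\{\mathbf x:\mathcal P(\mathbf x)=0\}$ equals the set of Nash equilibria whenever each $f_i$ is convex in $x_i$.

## III. MAIN RESULTS

The digraph $\mathcal G(t)$ has measurable weights $a_{ik}(t)\in\{0\}\cup[\underline a,1]$, where $\underline a>0$ and $a_{ii}=0$. Player $i$ receives from player $k$ when $a_{ik}(t)>0$. Solutions are understood in the sense of Carathéodory. Under Assumption 1 they exist locally and are unique.

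**Assumption 4.** $\mathcal G(t)$ is strongly connected for almost every $t\ge0$.

Below, $C$ denotes constants that depend only on $N$, $n$, $\underline a$ and the adaptation rates. Constants $C'$ may also depend on the game and the initial state, but not on time. Both may change from line to line.

### A. Convergence of the node-based design

With arbitrary rates $\gamma_{ij}>0$, the node-based law of [4] consists of (1) and

$$\begin{aligned}
\xi_{ij}&=\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j),\\
\dot y_{ij}&=-\theta_{ij}\xi_{ij},\qquad \dot\theta_{ij}=\gamma_{ij}\|\xi_{ij}\|^2 .
\end{aligned}\tag{5}$$

List the gains as $g_1,\dots,g_p$, where $p=N^2$. For $g_\alpha=\theta_{ij}$, let $r_\alpha=\gamma_{ij}^{1/2}\xi_{ij}$, and let $B_\alpha$ be $\gamma_{ij}^{-1/2}$ times the injection into the block $e_{ij}=y_{ij}-x_j$ of $\mathbf e$. With $\mathbf v=-\mathbf 1_N\otimes\dot{\mathbf x}$, the error system has the form

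$$\dot{\mathbf e}=-\sum_{\alpha=1}^pg_\alpha B_\alpha r_\alpha+\mathbf v,\qquad \dot g_\alpha=\|r_\alpha\|^2,\qquad r_\alpha=D_\alpha(t)\mathbf e.\tag{6}$$

Put $H(t,g)=\sum_\alpha g_\alpha B_\alpha D_\alpha$. We use only two properties of (6).

**(P1)** For some $b>0$ depending only on $N$, $n$ and the rates, $\|B_\alpha r\|\le b\|r\|$ and $\|D_\alpha\mathbf e\|\le b\|\mathbf e\|_\infty$.

**(P2)** The linear system $\dot{\mathbf e}=-H(t,g)\mathbf e$ splits into one system for each coordinate of each action $x_j$, of the form

$$\dot z_i=-\sum_{k=1}^Nw_{ik}(z_i-z_k)-w_{i0}z_i,\qquad i\in\mathcal V.\tag{7}$$

Here $w_{ik}$ is $a_{ik}(t)$ times a component of $g$, and $w_{i0}$ is $a_{ij}(t)$ times a component of $g$.

We measure the size of the estimator by

$$Z(t)=\|\mathbf e\|_{[0,t]}^2+\max_{s\le t}\|\mathbf e(s)\|+\max_{\alpha,\ s\le t}|g_\alpha(s)|.$$

**Theorem 1.** Let Assumptions 1–4 hold. For every initial state, with initial gains of any sign, the solution of (1), (5) exists on $[0,\infty)$ and is bounded. Moreover:

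1. $\operatorname{dist}(\mathbf x(t),\mathcal X^*)\to0$. Under (4), $\mathbf x(t)$ converges to the Nash equilibrium $\mathbf x^*$.
2. $\mathbf y_i(t)-\mathbf x(t)\to0$ for every $i$.
3. Every gain has a finite limit. If $\ell$ is constant, then

$$\sup_{t\ge0}Z(t)\le C\Big(Z(0)+\sqrt{W(\mathbf x(0))}+\ell^2/m\Big).\tag{8}$$

The proof needs two lemmas. The first does not use Assumption 4.

**Lemma 1.** Let $g(\cdot)$ be nonnegative, measurable and locally bounded, and let $\Psi$ be the transition matrix of $\dot{\mathbf e}=-H(t,g(t))\mathbf e$.

1. $\|\Psi(s',s)\|_\infty\le1$ for $s'\ge s$.
2. Let $K>0$ and $\epsilon,\nu\in(0,1]$. Suppose that all gains lie in $[\epsilon K,K]$ on $[s,s+1/K]$, and that $\mathcal G$ is strongly connected on a subset of this interval of measure at least $\nu/K$. Then

$$\|\Psi(s+1/K,s)\|_\infty\le1-\delta(\epsilon,\nu),\qquad \delta(\epsilon,\nu)=\Big(\frac{\epsilon\nu\underline a}{3N^2}\Big)^N.$$

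*Proof.* The matrix of (7) has nonnegative off-diagonal entries, so its transition matrix is nonnegative. The norm of the transition matrix is therefore $\max_iz_i$, where $z$ is the solution with $z(s)=\mathbf 1$. Put $q_i=1-z_i$ and $q_0\equiv1$. Then

$$\dot q_i=\sum_{k=0}^Nw_{ik}(q_k-q_i),\qquad q_i(s)=0,\qquad i\in\mathcal V.$$

Thus $q_i\ge0$, which proves the first claim.

For the second claim, rescale the interval to $[0,1]$, so that $\sum_{k=0}^Nw_{ik}\le N$. The functions $Q_i=\exp(Nt)q_i$ satisfy $Q_0\ge1$ and $\dot Q_i\ge\sum_kw_{ik}Q_k\ge0$. Divide $[0,1]$ into $N$ consecutive intervals, each containing strongly connected times of measure at least $\nu/N$. Let $\beta=\epsilon\nu\underline a/N^2$.

We show that after $h$ of these intervals there is a set $\mathcal U\ni0$ of $h+1$ indices on which $Q_k\ge\beta^h$. This holds for $h=0$. Suppose it holds for some $h<N$. At each strongly connected time, $w_{ik}\ge\epsilon\underline a$ for some $k\in\mathcal U$ and $i\notin\mathcal U$. Indeed, if $\mathcal U=\{0\}$, we take for $i$ an out-neighbor of $j$. Otherwise we take an edge leaving $\mathcal U\setminus\{0\}$. Hence $\sum_{i\notin\mathcal U}Q_i$ grows by at least $\epsilon\underline a\beta^h\nu/N$ over the next interval, and one of its terms reaches $\beta^{h+1}$.

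Taking $h=N$ gives $q_i(1)\ge\exp(-N)\beta^N\ge\delta(\epsilon,\nu)$ for all $i$. ∎

**Lemma 2 (cube-root bound).** Let Assumption 4 hold. Every solution of (6) on $[0,t]$, with any square-integrable input $\mathbf v$, satisfies

$$Z(t)\le C\big(Z(0)+\|\mathbf v\|_{[0,t]}^{2/3}\big).\tag{9}$$

*Proof. Step 1: preliminary bounds.* Let $G_0=\max_\alpha|g_\alpha(0)|$, and write $g=g^+-g^-$ with $g^\pm=\max\{\pm g,0\}$. Then

$$\dot{\mathbf e}=-H(\cdot,g^+)\mathbf e+\tilde{\mathbf v},\qquad \tilde{\mathbf v}=\mathbf v+\sum_\alpha g_\alpha^-B_\alpha r_\alpha .$$

Since $\int_0^t(g_\alpha^-)^2\|r_\alpha\|^2=\int_0^t(g_\alpha^-)^2\dot g_\alpha\le G_0^3/3$, we have

$$U:=\|\tilde{\mathbf v}\|_{[0,t]}\le\|\mathbf v\|_{[0,t]}+pb\,G_0^{3/2}.\tag{10}$$

Let $\eta=\|\mathbf e\|_\infty$, $\bar\eta=\max_{[0,t]}\eta$ and $I=\|\eta\|^2_{[0,t]}$. The first part of Lemma 1 gives

$$\eta(s')\le\eta(s)+\int_s^{s'}\|\tilde{\mathbf v}\|,\qquad s\le s'.\tag{11}$$

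So $\dot\eta\le\|\tilde{\mathbf v}\|$ almost everywhere. By the Cauchy–Schwarz inequality and (P1),

$$\bar\eta^2\le\eta(0)^2+2\sqrt I\,U,\qquad |g_\alpha|\le G_0+b^2I\quad\text{on }[0,t].\tag{12}$$

In view of (10), (12) and $I^{1/4}U^{1/2}\le I+U^{2/3}$, it suffices to prove $I\le C(Z(0)+U^{2/3})$. We may assume $I>G_0$. Then all gains are at most $K:=(1+b^2)I$ on $[0,t]$.

*Step 2: an interval on which the gains separate.* Set $\epsilon_0=1$ and, for $k=0,\dots,p$,

$$\delta_k=\delta(\epsilon_k,1),\qquad \epsilon_{k+1}=\min\Big\{\epsilon_k,\ \frac{\delta_k^2}{4b^2(1+b^2)p^2(p+1)}\Big\}.$$

These numbers do not depend on the solution. Choose $0=t_0<\dots<t_{p+1}=t$ with $\|\eta\|^2_{[t_k,t_{k+1}]}=I/(p+1)$, and let

$$\mathcal S_k=\{\alpha:\ g_\alpha(t_k)\ge\epsilon_kK\},\qquad k=0,\dots,p+1.$$

The gains are nondecreasing and the thresholds are nonincreasing, so $\mathcal S_k\subseteq\mathcal S_{k+1}$. There are $p+2$ sets and only $p$ indices. Hence $\mathcal S_k=\mathcal S_{k+1}$ for some $k\le p$. Fix this $k$ and put $J=[t_k,t_{k+1}]$.

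If $\alpha\in\mathcal S_k$, then $g_\alpha\in[\epsilon_kK,K]$ throughout $J$. If $\alpha\notin\mathcal S_k$, then

$$\|r_\alpha\|_J^2=g_\alpha(t_{k+1})-g_\alpha(t_k)\le\epsilon_{k+1}K+G_0 .$$

By the choice of $\epsilon_{k+1}$, the function $\rho=b\sum_{\alpha\notin\mathcal S_k}\|r_\alpha\|$ therefore satisfies

$$\|\rho\|_J\le\tfrac12\delta_k\|\eta\|_J+C\sqrt{G_0}.\tag{13}$$

*Step 3: comparison with a system whose gains are all large.* On $J$, let $\hat g_\alpha=g_\alpha$ for $\alpha\in\mathcal S_k$ and $\hat g_\alpha=K$ otherwise. Then

$$\dot{\mathbf e}=-H(\cdot,\hat g)\mathbf e+\tilde{\mathbf v}+\sum_{\alpha\notin\mathcal S_k}(K-g_\alpha^+)B_\alpha r_\alpha .\tag{14}$$

All $\hat g_\alpha$ lie in $[\epsilon_kK,K]$, and the last sum has norm at most $K\rho$. Put $\tau=1/K$. Whenever $[s,s+\tau]\subseteq J$, Lemma 1 and variation of constants give

$$\eta(s+\tau)\le(1-\delta_k)\eta(s)+\int_s^{s+\tau}\Big(\|\tilde{\mathbf v}\|+\frac\rho\tau\Big).\tag{15}$$

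Take $L^2$ norms over $s\in[t_k,t_{k+1}-\tau]$. Minkowski's inequality yields

$$\|\eta\|_{[t_k+\tau,t_{k+1}]}\le(1-\delta_k)\|\eta\|_J+\tau U+\|\rho\|_J .$$

The norm of $\eta$ on the rest of $J$ is at most $\sqrt\tau\,\bar\eta$. Thus

$$\delta_k\|\eta\|_J\le\sqrt\tau\,\bar\eta+\tau U+\|\rho\|_J,$$

and this also holds trivially if $J$ is shorter than $\tau$.

Now use (13), $\delta_k\ge\delta_p$ and $\|\eta\|_J^2=I/(p+1)$ to get $I\le C(\tau\bar\eta^2+\tau^2U^2+G_0)$. Insert (12) and absorb the term $\tau U\sqrt I$ by Young's inequality:

$$I\le C\big(\tau\eta(0)^2+\tau^2U^2+G_0\big).\tag{16}$$

Since $\tau\le1/I$, at least one of $I^2\le C\eta(0)^2$, $I^3\le CU^2$ and $I\le CG_0$ holds. This is the required bound. ∎

*Proof of Theorem 1.* Fix $t$ in the maximal interval of existence and define

$$R(t)=\max_{s\le t}\big(\|\mathbf x(s)\|+\|\mathbf e(s)\|\big),\qquad L=\ell(R(t)),\qquad \Lambda=L^2/m\ge L .$$

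Also let $X=\|\mathbf e\|^2_{[0,t]}$ and $W_0=W(\mathbf x(0))$. On $[0,t]$, (2) gives $\|\dot{\mathbf x}+\mathcal P(\mathbf x)\|\le L\|\mathbf e\|$. By (3),

$$\dot W\le-m\|\nabla W\|^2+L\|\nabla W\|\|\mathbf e\|\le-\frac m2\|\nabla W\|^2+\frac\Lambda2\|\mathbf e\|^2 .$$

Integrating, and using $\|\dot{\mathbf x}\|\le L(\|\nabla W\|+\|\mathbf e\|)$, we obtain

$$\begin{gathered}
\max_{[0,t]}W\le W_0+\tfrac12\Lambda X,\qquad m\|\nabla W\|^2_{[0,t]}\le2W_0+\Lambda X,\\
\|\dot{\mathbf x}\|^2_{[0,t]}\le4\Lambda W_0+4\Lambda^2X.
\end{gathered}\tag{17}$$

Since $X\le Z(t)$, Lemma 2 gives

$$Z(t)\le C\big(Z(0)+(\Lambda W_0)^{1/3}+\Lambda^{2/3}Z(t)^{1/3}\big).$$

By Young's inequality,

$$Z(t)\le C\big(Z(0)+\sqrt{W_0}+\Lambda\big).\tag{18}$$

By (17), $\max_{[0,t]}\sqrt W$ obeys a bound of the same form. The last inequality in (3) then yields

$$R(t)\le C'\big(1+\ell(R(t))^2\big).$$

Assumption 2 provides $R_*>R(0)$ with $R_*>C'(1+\ell(R_*)^2)$. The continuous function $R(t)$ cannot take the value $R_*$, so it stays below $R_*$. By (18), $Z$ is bounded as well. The solution is therefore global and bounded, and the nondecreasing gains converge. For constant $\ell$, (18) is (8).

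Finally, $\mathbf e$ and $\mathcal P(\mathbf x)$ are square integrable on $[0,\infty)$ by (3), (17) and (18). They are Lipschitz in time because the state is bounded. Barbalat's lemma [14] shows that both tend to zero. Since $\mathbf x$ is bounded, it approaches $\mathcal X^*$. ∎

**Remark 2.** The Lyapunov functions of [4] also show that equilibria with large, equal gains are Lyapunov stable. This persists under (4). Suppose the gains stay in $[K/4,K]$ and $\|\mathbf x-\mathbf x^*\|+\|\mathbf e\|\le1$ on $[0,t]$. Step 3 with $J=[0,t]$ and $\rho=0$ gives

$$X\le C\big(\|\mathbf e(0)\|^2/K+\|\dot{\mathbf x}\|^2_{[0,t]}/K^2\big).$$

For large $K$, (17) and (12) then bound $X$, $W$, $\bar\eta^2$ and the gain increments by a fixed multiple of $\|\mathbf e(0)\|^2+W_0$. By continuity, the equilibrium with all gains equal to $K/2$ is stable.

### B. Convergence of the edge-based design

The edge-based law of [4] consists of (1) and

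$$\begin{aligned}
\dot y_{ij}&=-\sum_{k=1}^Na_{ik}c_{ik}(y_{ij}-y_{kj})-a_{ij}\bar c_{ij}(y_{ij}-x_j),\\
\dot c_{ik}&=a_{ik}\|\mathbf y_i-\mathbf y_k\|^2,\qquad \dot{\bar c}_{ij}=a_{ij}\|y_{ij}-x_j\|^2 .
\end{aligned}\tag{19}$$

The first display of this law in [4] has $c_{ij}$ in place of the last $a_{ij}$. We use the form that appears in its proof and in its switching version. The symmetry $c_{ik}(0)=c_{ki}(0)$ imposed there is not needed.

**Theorem 2.** Let Assumptions 1–4 hold. For every initial state, the solution of (1), (19) exists on $[0,\infty)$ and is bounded. Moreover:

1. $\operatorname{dist}(\mathbf x(t),\mathcal X^*)\to0$, and $\mathbf x(t)\to\mathbf x^*$ under (4).
2. $\mathbf y_i(t)-\mathbf x(t)\to0$ for every $i$.
3. All $c_{ik}$ and $\bar c_{ij}$ have finite limits, and (8) holds if $\ell$ is constant.

*Proof.* For the gain $c_{ik}$, take $r_\alpha=\sqrt{a_{ik}}\,(\mathbf e_i-\mathbf e_k)$, and let $B_\alpha(t)$ be $\sqrt{a_{ik}}$ times the injection into the block $\mathbf e_i$. For the gain $\bar c_{ij}$, take $r_\alpha=\sqrt{a_{ij}}\,e_{ij}$, and let $B_\alpha(t)$ be $\sqrt{a_{ij}}$ times the injection into the block $e_{ij}$.

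The error system is then (6) with $p=2N^2$. Property (P1) holds because $a_{ik}\le1$. Property (P2) holds with $w_{ik}=a_{ik}c_{ik}$ and $w_{i0}=a_{ij}\bar c_{ij}$. The proofs in Section III-A used no other property of the estimator, so they apply unchanged. ∎

**Remark 3.** The constant $C$ produced by Step 2 grows very rapidly with $N$. It enters the bound (8), but it plays no role in the algorithms or in the hypotheses of Theorems 1 and 2.

## IV. EXTENSIONS TO INTERMITTENT COMMUNICATION CONDITIONS

We now let the graph be disconnected, or even empty, for most of the time. In this section constants may also depend on the fraction $\nu$ below.

**Assumption 5.** There are $T>0$ and $\nu\in(0,1]$ such that every interval of length $T$ contains a set of measure at least $\nu T$ on which $\mathcal G(t)$ is strongly connected.

**Theorem 3.** There is $c>0$, depending only on $N$, $n$, $\underline a$, $\nu$ and the adaptation rates, with the following property. Let Assumptions 1, 3 and 5 hold with constant $\ell$ and $T\le cm/\ell^2$. Then, for either law, every solution is global and bounded, and:

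1. $\operatorname{dist}(\mathbf x(t),\mathcal X^*)\to0$;
2. $\mathbf y_i(t)-\mathbf x(t)\to0$ for every $i$;
3. every gain has a finite limit.

*Proof.* Step 1 of Lemma 2 does not use connectivity. Suppose $I>G_0$. In Step 2, take $\delta_k=\delta(\epsilon_k,\nu/4)$, and replace $b$ by $4b/\nu$ in the definitions of $\epsilon_{k+1}$ and $\rho$. Then (13) still holds, and the last sum in (14) has norm at most $\nu K\rho/4$.

Let $n_c=\lceil KT\rceil$ and $\tau=n_c/K$, so that $T\le\tau\le T+1/I$. An interval $[s,s+\tau]\subseteq J$ contains strongly connected times of measure at least $\nu T\lfloor\tau/T\rfloor\ge\nu\tau/2$. Divide it into $n_c$ cells of length $1/K$. At least $\nu n_c/4$ of the cells contain strongly connected times of measure at least $\nu/(4K)$. On one of these cells,

$$\frac{\nu K}4\int_{\rm cell}\rho\ \le\ \frac{\nu K}4\cdot\frac4{\nu n_c}\int_s^{s+\tau}\rho\ =\ \frac1\tau\int_s^{s+\tau}\rho .$$

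Apply Lemma 1 to (14) on that cell, and apply (11) before and after it. This proves (15) for the new $\tau$, and (16) follows as before. Hence

$$I\le C\big(Z(0)+T\eta(0)^2+U^{2/3}+T^2U^2\big),$$

which is also true when $I\le G_0$.

By (10) and (17), $U^2\le C'+C\Lambda^2I$ with $\Lambda=\ell^2/m$. If $T\Lambda\le c$ and $c$ is small enough, we obtain $I\le C'(1+I^{1/3})+I/2$. Thus $I$ and $U$ are bounded independently of $t$. The state is then bounded by (3), (12) and (17), and the proof ends as for Theorem 1. ∎

**Remark 4.** Some restriction on $T$ is necessary. Proposition 3 below shows that both laws can diverge when $\nu=1/2$ and $T=12m/\ell^2$. In particular, joint strong connectivity alone does not suffice for these laws.

## V. ANALYTICAL EXAMPLES

All examples have two players and $\gamma_{ij}=1$. In the first two, $a_{12}=a_{21}=1$ at all times and the actions lie in $\mathbb R^2$, which we identify with $\mathbb C$. We seek solutions of the form

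$$(x_1,y_{11},y_{21})=(z,z_1,z_2),\qquad (x_2,y_{22},y_{12})=\varsigma\,(z,z_1,z_2),$$

where $\varsigma$ is a constant of modulus one.

With $\theta_{11}=\theta_{22}=g_1$ and $\theta_{12}=\theta_{21}=g_2$, the node-based estimator becomes

$$\begin{aligned}
\dot z_1&=-g_1(z_1-z_2),&\dot g_1&=|z_1-z_2|^2,\\
\dot z_2&=-g_2(2z_2-z_1-z),&\dot g_2&=|2z_2-z_1-z|^2 .
\end{aligned}\tag{20}$$

With $c_{12}=c_{21}=g_1$ and $\bar c_{12}=\bar c_{21}=g_2$, the edge-based estimator becomes

$$\begin{aligned}
\dot z_1&=-g_1(z_1-z_2),&\dot g_1&=2|z_1-z_2|^2,\\
\dot z_2&=-g_1(z_2-z_1)-g_2(z_2-z),&\dot g_2&=|z_2-z|^2 .
\end{aligned}\tag{21}$$

### A. Divergence under square-root growth

**Proposition 1.** For each law there is a $C^\infty$ game satisfying (4), with $\ell(R)=O(1+\sqrt R)$, for which some solution has $\|\mathbf x(t)\|\to\infty$.

*Proof. The game.* Take a smooth function $\omega$ with $\omega(s)=\kappa s^{1/4}$ for $s\ge1$, and put

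$$\phi(s,r)=\int_0^1\omega(h^2s^2+r^2)\,dh .$$

Choose $\kappa>0$ so that $\phi(1,1)=1$. Differentiation under the integral shows that $\chi:=\phi_s(1,1)\in(0,1/4)$. For $m\in(0,1]$ to be chosen later, let

$$f_1=\tfrac m2|x_1|^2+\phi(|x_1|,|x_2|)\,x_1^Tx_2,\qquad f_2=\tfrac m2|x_2|^2-\phi(|x_2|,|x_1|)\,x_1^Tx_2 .$$

Since $\phi+s\phi_s=\omega(s^2+r^2)$, we have $\mathbf x^T\mathcal P(\mathbf x)=m\|\mathbf x\|^2$. So (4) holds with $\mathbf x^*=0$.

Let $\psi(\mathbf x)=\omega(\|\mathbf x\|^2)x_1^Tx_2$. Then $\nabla_1f_1=mx_1+\int_0^1(\nabla_1\psi)(hx_1,x_2)\,dh$, and there is an analogous formula for $\nabla_2f_2$. The Hessian of $\psi$ is $O(1+\|\mathbf x\|^{1/2})$, which gives the stated growth of $\ell$.

For $\varsigma=\mathrm i$, both equations (1) reduce to

$$\dot z=-mz_1-\mathrm i\phi\,z_2-\phi_s\frac{z_1}{|z_1|}\operatorname{Im}(z_1\bar z_2),\tag{22}$$

where $\phi$ and $\phi_s$ are evaluated at $(|z_1|,|z_2|)$.

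*Rescaling.* Define

$$\varepsilon=|z|^{-1/2},\qquad z_k=z(1+\varepsilon u_k),\qquad g_k=\zeta_k/\varepsilon^2,\qquad \sigma=\operatorname{Re}(\dot z/z).$$

The following estimates hold as $\varepsilon\to0$, uniformly in $m$ and for $(u,\zeta)$ in compact subsets of $\mathbb C^2\times(0,\infty)^2$. Since $\phi$ is homogeneous of degree $1/2$ for $r\ge1$, (22) gives

$$\varepsilon\dot z/z=-\mathrm i+O(\varepsilon),\qquad \sigma=\operatorname{Im}u_2-\chi\operatorname{Im}(u_1-u_2)-m+O(\varepsilon).$$

Equations (20) and (21) take the form

$$\dot\varepsilon=-\tfrac12\sigma\varepsilon,\qquad \varepsilon^2\dot u=-M(\zeta)u+\mathrm i\mathbf 1+O(\varepsilon),\qquad \dot\zeta_k=q_k(u)-\sigma\zeta_k .$$

At $u=\mathrm iM(\zeta)^{-1}\mathbf 1$ we have $q_k=\beta_k/\zeta_k^2$ and $\sigma=\sigma_0(\zeta)-m+O(\varepsilon)$, with the following data.

| | Node-based | Edge-based |
|---|---|---|
| $M(\zeta)$ | $\begin{pmatrix}\zeta_1&-\zeta_1\\-\zeta_2&2\zeta_2\end{pmatrix}$ | $\begin{pmatrix}\zeta_1&-\zeta_1\\-\zeta_1&\zeta_1+\zeta_2\end{pmatrix}$ |
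| $(q_1,q_2)$ | $(\lvert u_1-u_2\rvert^2,\ \lvert 2u_2-u_1\rvert^2)$ | $(2\lvert u_1-u_2\rvert^2,\ \lvert u_2\rvert^2)$ |
| $(\beta_1,\beta_2)$ | $(1,1)$ | $(2,4)$ |
| $\sigma_0(\zeta)$ | $(1-\chi)/\zeta_1+1/\zeta_2$ | $2/\zeta_2-\chi/\zeta_1$ |

Put $w=u-\mathrm iM(\zeta)^{-1}\mathbf 1$ and $F_k(\zeta)=\beta_k\zeta_k^{-2}-\sigma_0(\zeta)\zeta_k$. Then

$$\begin{gathered}
\dot\zeta=F(\zeta)+O(\|w\|+m+\varepsilon),\qquad \varepsilon^2\dot w=-M(\zeta)w+O(\varepsilon),\\
\sigma=\sigma_0(\zeta)+O(\|w\|+m+\varepsilon).
\end{gathered}\tag{23}$$

*An invariant region.* In both cases $\sigma_0$ is homogeneous of degree $-1$ and positive at $\zeta^0=(\beta_1^{1/3},\beta_2^{1/3})$. Hence $F$ vanishes at $\zeta^*=\sigma_0(\zeta^0)^{-1/2}\zeta^0$, and $\sigma^*:=\sigma_0(\zeta^*)>0$. The Jacobian there is

$$F'(\zeta^*)=-3\sigma^*I_2-\zeta^*\nabla\sigma_0(\zeta^*)^T .$$

By Euler's identity its eigenvalues are $-3\sigma^*$ and $-2\sigma^*$. The matrix $-M(\zeta^*)$ is also Hurwitz, because $M(\zeta^*)$ has positive trace and determinant. Let $V_1(\zeta-\zeta^*)$ and $V_2(w)$ be strict quadratic Lyapunov functions for these two matrices, and consider

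$$\Omega=\{V_1\le d_1,\ V_2\le d_2,\ 0<\varepsilon\le\varepsilon_0\}.$$

Choose first $d_1$, then $d_2$, and then $m$ and $\varepsilon_0$ sufficiently small. By (23), the following hold in $\Omega$:

- $\dot V_1<0$ where $V_1=d_1$;
- $\dot V_2<0$ where $V_2=d_2$;
- $\sigma^*/2\le\sigma\le2\sigma^*$.

Thus $\Omega$ is forward invariant. Every solution starting in it satisfies $|z(t)|\ge|z(0)|\exp(\sigma^*t/2)$. ∎

### B. Finite escape in a strongly monotone game

**Proposition 2.** For each law there is a $C^\infty$ strongly monotone game with $\ell(R)=O(1+R)$ for which some solution escapes to infinity in finite time.

*Proof.* Let $f_i=\int_0^{|x_i|}s\,k(s)\,ds$, where $k$ is smooth, positive, nondecreasing, constant near zero, and equal to $\kappa s$ for $s\ge1$. The Hessian of $f_i$ in $x_i$ is at least $k(0)I_2$ and grows linearly. With $\varsigma=1$ and $|z_1|\ge1$, (1) reads $\dot z=-\kappa|z_1|z_1$.

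Put $s=t_*-t$ and $\lambda=1+\mathrm i\omega$, and consider

$$(z,z_1,z_2)=A\,s^{-\lambda}(\Gamma,\,1,\,1+\lambda),\qquad g_1=1/s,\qquad g_2=B/s .$$

The parameters are defined as follows.

| | Node-based | Edge-based |
|---|---|---|
| $B>0$ solves | $B^3=9+5B$ | $2B^3=16+3B$ |
| $\omega^2$ | $5+5B$ | $7+3B$ |
| $A$ | $1/\lvert\lambda\rvert$ | $1/(\sqrt2\,\lvert\lambda\rvert)$ |
| $\Gamma$ | $1+2\lambda+\lambda(1+\lambda)/B$ | $1+\lambda+\lambda(2+\lambda)/B$ |

The equations for $z_1$, $z_2$ and $g_1$ hold by substitution. The equation for $g_2$ reduces to $B^3=4+\omega^2$ in (20) and to $2B^3=9+\omega^2$ in (21), and both hold by the table.

The equation for $z$ requires $\lambda\Gamma=-\kappa A$. In the two cases, respectively,

$$\lambda\Gamma=3-2\omega^2+\frac{2-4\omega^2}B+\mathrm i\omega\Big(5+\frac{5-\omega^2}B\Big),$$

$$\lambda\Gamma=2-\omega^2+\frac{3-5\omega^2}B+\mathrm i\omega\Big(3+\frac{7-\omega^2}B\Big).$$

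Each is real and negative, so we may take $\kappa=-\lambda\Gamma/A>0$. If $0<t_*\le A$, then $|z_1|\ge1$ on $[0,t_*)$. We thus have an exact solution, and $|z|\to\infty$ as $t\to t_*$. ∎

### C. Divergence under periodic outages

**Proposition 3.** For every $\ell\ge\sqrt{12}$ there is an $\ell$-Lipschitz, strongly monotone quadratic game with $m=1$, together with a network satisfying Assumption 5 with $\nu=1/2$ and $T=12/\ell^2$, for which both laws have unbounded solutions.

*Proof.* Take scalar actions and

$$f_1=\tfrac12x_1^2+\omega x_1x_2,\qquad f_2=\tfrac12x_2^2-\omega x_1x_2,\qquad 1+\omega^2=\ell^2 .$$

Write $\mathcal P(\mathbf x)=A\mathbf x$ and $h=6/\ell^2\le1/2$. Both links are off during the first half of each period of length $2h$, and on with unit weight during the second half. The matrix $E=\exp(-hA)(I_2-hA)$ multiplies every length by $\exp(-h)\sqrt{1+4h}>1$.

Start all gains at $G>0$. Consider a period, relabeled $[0,2h]$, at whose start $\|\mathbf e\|\le\beta\|\mathbf x\|$ with $\beta\le1$. The implied constants below depend only on $\ell$. By (11) and Gronwall's inequality, $\mathbf x$, $\mathbf e$ and $\dot{\mathbf x}$ are $O(\|\mathbf x(0)\|)$ throughout the period. The estimates are frozen in the first half, so

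$$\mathbf x(h)=(I_2-hA)\mathbf x(0)+O(\beta)\|\mathbf x(0)\| .$$

In the second half, $M_0=H(t,\mathbf 1)$ is constant, symmetric and positive definite. As in [4], take $V=\mathbf e^TM_0\mathbf e$ for the node-based law. For the edge-based law, where $c_{12}=c_{21}$, take $V=\mathbf e^T\mathbf e$. All gains are at least $G$, so in both cases

$$\dot V\le-2c_0GV+O\big(\sqrt V\,\|\mathbf x(0)\|\big)$$

for an absolute constant $c_0>0$. Hence $\|\mathbf e(h+s)\|=O(\exp(-c_0Gs)+1/G)\|\mathbf x(0)\|$ for $0\le s\le h$. It follows that

$$\mathbf x(2h)=E\mathbf x(0)+O(\beta+1/G)\|\mathbf x(0)\|,\qquad \|\mathbf e(2h)\|=O(1/G)\|\mathbf x(0)\| .$$

Choose $\beta$ small and then $G$ large. The period then multiplies $\|\mathbf x\|$ by at least a fixed factor greater than one and restores $\|\mathbf e\|\le\beta\|\mathbf x\|$. Starting from $\mathbf x(0)\ne0$ and $\mathbf e(0)=0$, induction gives an unbounded solution. ∎

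## VI. CONCLUSIONS

The two adaptive laws of [4] converge globally on arbitrarily switching strongly connected digraphs for restricted strongly monotone games with local Lipschitz constant $o(\sqrt R)$. This growth condition is sharp in that class. For globally Lipschitz games, the laws also tolerate outage windows up to a small multiple of $m/\ell^2$, and this order is sharp. For the smaller class of strongly monotone games, our results place the critical growth exponent between $1/2$ and $1$ but do not determine it. The best dependence on $N$ of the constants in (8) and Theorem 3 also remains open.
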